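# A SHORT PROOF OF THE SHARP BOUNDS FOR THE TRUNCATED SPIKE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a banded matrix be strictly diagonally dominant by rows, and let each partition have at least as many rows as the half bandwidth. Mikkelsen and Manguoglu showed that the SPIKE matrix inherits the degree of diagonal dominance, and they found the best possible bounds, in terms of this degree, for the decay of the spikes and the truncation error. We derive all of these bounds from one inequality for row sums, without Gaussian elimination and without any cited result. A single matrix shows that the dominance, condition number, and truncation bounds are attained simultaneously. The argument also identifies the tridiagonal matrices with the slowest decay. All statements concern exact arithmetic.

## 1. Introduction

Let $A=[a_{ij}]$ be a real or complex square matrix with nonzero diagonal entries. Its *degree of diagonal dominance* $d(A)$ is the supremum of the numbers $d$ for which

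$$
d\sum_{j\ne i}|a_{ij}|\le |a_{ii}|\qquad\text{for all } i. \tag{1.1}
$$

Thus $d(A)=\infty$ for a diagonal matrix, and strict diagonal dominance by rows means $d(A)>1$.

The truncated SPIKE algorithm solves banded systems with $d(A)>1$ in parallel. It passes from $A$ to a SPIKE matrix $S$, a reduced matrix $R$, and a block diagonal approximation $T$ of $R$. The main result of Mikkelsen and Manguoglu [8] has two parts. The matrices $S$, $R$, and $T$ are at least as dominant as $A$ (their Theorem 3.3), and the tips of the spikes, and hence $R-T$, are exponentially small (their Theorems 3.7 and 3.8). Section 2 defines the matrices, and section 3 proves both parts, including tightness. We do not revisit the rounding error analysis or the experiments of [8].

The SPIKE algorithms go back to Sameh and Kuck [10]. Dongarra and Sameh [5] observed that the reduced system remains strictly dominant, and the truncated algorithm is due to Polizzi and Sameh [9]. The proof in [8] shows that Gaussian elimination preserves the degree of dominance and then follows the spikes through back substitution. It uses five auxiliary results, several inductions, and two extremal examples. Mikkelsen and Kågström [7] later gave a related tight estimate for incomplete cyclic reduction. The dominance of $S$ alone also follows from Hu's inequality [6],

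$$
\|M^{-1}N\|_\infty\le\max_i\frac{\sum_j|n_{ij}|}{|m_{ii}|-\sum_{j\neq i}|m_{ij}|},\qquad d(M)>1,
$$

but this gives the same bound for every row, so decay needs a further argument. Decay bounds for the entries of the inverse of a banded matrix can be found in Demko, Moss, and Smith [4] and in Boito and Eidelman [1].

Our tool is a discrete maximum principle, and the tool itself is not new. Walking repeatedly to a neighbor where a vector is largest is used by Brualdi [2] to locate eigenvalues and by Steinerberger [11] to prove decay of eigenfunctions on graphs. Chulaevsky [3, Lemma 4.1] derives exponential decay from a local inequality of the type used below. Our contribution is to apply the walk to partial row sums of $S$, extended by the values $0$ and $1$. Dominance and decay then become two cases of one lemma, with the sharp constants. We are not aware of an earlier proof that obtains them together in this way.

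## 2. The algorithm

Throughout, $A$ is an $n$ by $n$ matrix with nonzero diagonal which satisfies (1.1) for some finite $d>1$, and $a_{ij}=0$ for $|i-j|>k$, where $k\ge1$. We write $\epsilon=d^{-1}$.

Split $\{1,\dots,n\}$ into $p\ge2$ consecutive intervals $\Omega_1,\dots,\Omega_p$, called *partitions*, of sizes $\mu_\nu\ge k$, and put

$$
q_\nu=\lfloor\mu_\nu/k\rfloor .
$$

Let $D$ be the corresponding block diagonal part of $A$. It is nonsingular: if $Dz=0$ and $|z_i|$ is maximal, then row $i$ gives $|z_i|\le\epsilon|z_i|$, so $z=0$. The *SPIKE matrix* is

$$
S=[s_{ij}]=D^{-1}A .
$$

The diagonal blocks of $S$ are identity matrices. The other nonzero entries of block row $\nu$ lie in the $k$ columns just before $\Omega_\nu$ and the $k$ columns just after $\Omega_\nu$, because this is true of $A$. These two $\mu_\nu$ by $k$ submatrices are the *spikes* $W_\nu$ and $V_\nu$, respectively. There is no $W_1$ and no $V_p$.

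Let the superscripts $(t)$ and $(b)$ select the top $k$ and the bottom $k$ rows. With $g=D^{-1}f$, the system $Ax=f$ becomes

$$
W_\nu x_{\nu-1}^{(b)}+x_\nu+V_\nu x_{\nu+1}^{(t)}=g_\nu,\qquad \nu=1,\dots,p, \tag{2.1}
$$

where undefined terms are omitted. The $k$ equations on either side of each partition boundary form the *reduced system* for the pairs $(x_\nu^{(b)},x_{\nu+1}^{(t)})$, $\nu=1,\dots,p-1$. Its matrix $R$ is block tridiagonal. The subdiagonal, diagonal, and superdiagonal blocks in block row $\nu$ are

$$
G_\nu=\begin{bmatrix}W_\nu^{(b)}&0\\0&0\end{bmatrix},\qquad
E_\nu=\begin{bmatrix}I_k&V_\nu^{(b)}\\W_{\nu+1}^{(t)}&I_k\end{bmatrix},\qquad
F_\nu=\begin{bmatrix}0&0\\0&V_{\nu+1}^{(t)}\end{bmatrix}, \tag{2.2}
$$

with $G_1$ and $F_{p-1}$ absent. The truncated algorithm replaces $R$ by

$$
T=\operatorname{diag}(E_1,\dots,E_{p-1}),
$$

solves the resulting $p-1$ independent systems, and recovers an approximation of $x$ through (2.1).

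## 3. The matrices $S$, $R$, and $T$

Every upper bound in this section comes from the following lemma.

**Lemma 3.1.** *Let $\Omega$ be a partition, let $i\in\Omega$, and let $q\geq1$ be an integer. If $J$ is a set of indices outside $\Omega$ such that $|i-j|>(q-1)k$ for all $j\in J$, then*

$$
\sum_{j\in J}|s_{ij}|\le d^{-q}.
$$

*Proof.* Put $r_h=\sum_{j\in J}|s_{hj}|$ for $h\in\Omega$, put $r_h=1$ for $h\in J$, and put $r_h=0$ otherwise. For $h\in\Omega$ and $j\in J$, entry $(h,j)$ of $DS=A$ reads

$$
a_{hh}s_{hj}=a_{hj}-\sum_{l\in\Omega\setminus\{h\}}a_{hl}s_{lj}.
$$

Take absolute values, sum over $j\in J$, and use (1.1) and the bandwidth:

$$
r_h\le\sum_{l\ne h}\frac{|a_{hl}|}{|a_{hh}|}\,r_l\le\frac1d\max_{|l-h|\le k}r_l,\qquad h\in\Omega. \tag{3.1}
$$

So from any index in $\Omega$, some step of length at most $k$ multiplies $r$ by at least $d$.

We may assume $r_i>0$. Start at $i$ and take such steps while in $\Omega$. Since $r$ strictly increases, no index repeats, so the walk leaves $\Omega$ after some number $m$ of steps. It lands where $r>0$, hence in $J$, where $r=1$. Therefore $d^mr_i\le1$. Finally $m\ge q$, because $q-1$ steps cannot reach $J$. ∎

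The case $q=1$ gives dominance.

**Theorem 3.2** ([8, Theorem 3.3]). *Under the assumptions of section 2,*

$$
d\le d(S)\le d(R)\le d(T),
$$

*the three matrices are nonsingular, and*

$$
\max\{\kappa_\infty(S),\kappa_\infty(R),\kappa_\infty(T)\}\le\frac{d+1}{d-1}.
$$

*Proof.* Lemma 3.1, with $q=1$ and $J$ the complement of $\Omega$, gives $\|S-I\|_\infty\le\epsilon$. By (2.2), each row of $R-I$ has the same nonzero entries as a row of $S-I$, and $T-I$ arises from $R-I$ by setting entries to zero. Hence

$$
\|T-I\|_\infty\le\|R-I\|_\infty\le\|S-I\|_\infty\le\epsilon .
$$

Each $M\in\{S,R,T\}$ has unit diagonal, so $d(M)=1/\|M-I\|_\infty$, and the first claim follows. Moreover,

$$
(1-\epsilon)\|z\|_\infty\le\|Mz\|_\infty\le(1+\epsilon)\|z\|_\infty
$$

for all $z$. Thus $M$ is nonsingular and $\kappa_\infty(M)\le(1+\epsilon)/(1-\epsilon)=(d+1)/(d-1)$. ∎

The case $q=q_\nu$ gives decay.

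**Theorem 3.3** ([8, Theorems 3.7 and 3.8]). *Under the assumptions of section 2,*

$$
\|V_\nu^{(t)}\|_\infty\le d^{-q_\nu}\quad(\nu<p),\qquad
\|W_\nu^{(b)}\|_\infty\le d^{-q_\nu}\quad(\nu>1). \tag{3.2}
$$

*If $p=2$, then $R=T$. If $p\ge3$, then*

$$
\|R-T\|_\infty\le\max_{1<\nu<p}d^{-q_\nu}. \tag{3.3}
$$

*Proof.* Regard $V_\nu^{(t)}$ or $W_\nu^{(b)}$ as a submatrix of $S$. Each of its row indices differs from each of its column indices by more than $\mu_\nu-k\ge(q_\nu-1)k$. Lemma 3.1, with $J$ its set of columns, gives (3.2). By (2.2), every nonzero row of $R-T$ is a single row of some $V_\nu^{(t)}$ or $W_\nu^{(b)}$ with $1<\nu<p$, padded with zeros. This gives (3.3). ∎

To attain the bounds, we leave the walk only one way to go.

**Theorem 3.4.** *For every $d>1$, $k\geq1$, $p\geq2$, and all partition sizes $\mu_\nu\ge k$, there is a matrix $A$ as in section 2 for which*

$$
d(A)=d(S)=d(R)=d(T)=d,\qquad
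\kappa_\infty(S)=\kappa_\infty(R)=\kappa_\infty(T)=\frac{d+1}{d-1},
$$

*and $\|V_\nu^{(t)}\|_\infty=d^{-q_\nu}$ for all $\nu<p$. If $p\ge3$, the same matrix gives equality in (3.3).*

*Proof.* Let $c$ be the last index of $\Omega_{p-1}$. Give $A$ a unit diagonal and one other nonzero entry in each row:

$$
a_{i,i+k}=-\epsilon\quad(i\le c),\qquad a_{i,i-k}=-\epsilon\quad(i>c).
$$

Then $d(A)=d$. Rows $c$ and $c+k$ of $D$ are rows of the identity, so these rows of $S$ equal those of $A$. They also appear as rows $k$ and $2k$ of the last block row of $R$ and of $T$. Hence each $M\in\{S,R,T\}$ has two rows that vanish outside the principal submatrix

$$
K=\begin{bmatrix}1&-\epsilon\\-\epsilon&1\end{bmatrix}.
$$

In particular $d(M)\le d$. A symmetric permutation makes $M$ block triangular with $K$ as a diagonal block, so $K^{-1}$ is a submatrix of $M^{-1}$. Thus $\kappa_\infty(M)\ge\kappa_\infty(K)=(1+\epsilon)/(1-\epsilon)$. Theorem 3.2 supplies the reverse inequalities.

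Now let $\nu<p$, and number the rows of $V_\nu$ from $1$. By $DS=A$, row $h$ of $V_\nu$ is $\epsilon$ times row $h+k$ if $h+k\le\mu_\nu$, and otherwise its only nonzero entry is $-\epsilon$. Applying this to $h=k,2k,\dots,q_\nu k$ shows that row $k$ contains the entry $-\epsilon^{q_\nu}$. This entry belongs to $V_\nu^{(t)}$, and also to $R-T$ if $\nu>1$. Theorem 3.3 supplies the reverse inequalities. ∎

The mirror image of this construction attains the bounds for $W_\nu^{(b)}$. This completes the proof of the main result.

The walk also yields the two finer statements about decay in [8].

**Corollary 3.5** ([8, Corollary 3.6]). *Under the assumptions of section 2, let $V'$ consist of $k$ consecutive rows of a spike $V_\nu$, and let $V''$ consist of the next $k$ rows of that spike. Then $\|V'\|_\infty\le\epsilon\|V''\|_\infty$.*

*Proof.* In the proof of Lemma 3.1, let $J$ be the set of columns of $V_\nu$ and start at a nonzero row $i$ of $V'$. The walk ends beyond $\Omega_\nu$, and it cannot jump over the $k$ rows of $V''$. It therefore visits one of them after at least one step, so $d\,r_i\le\|V''\|_\infty$. ∎

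**Theorem 3.6** ([8, Theorem 3.9]). *Let $0<\epsilon<1$. For $i=1,\dots,\mu$, suppose that $a_i\ne0$, $|b_i|+|c_i|\le\epsilon|a_i|$, and*

$$
c_ix_{i-1}+a_ix_i+b_ix_{i+1}=0,
$$

*where $x_0=0$ and $x_{\mu+1}=-1$. If $|x_1|=\epsilon^\mu$, then $c_i=0$ and $|b_i|=\epsilon|a_i|$ for all $i$.*

*Proof.* Form the tridiagonal matrix of order $\mu+1$ with rows $(c_i,a_i,b_i)$, omitting $c_1$, and with last row $(0,\dots,0,1)$. For $k=1$ and partitions of sizes $\mu$ and $1$, its spike $V_1$ is $(x_1,\dots,x_\mu)^T$. With $d=\epsilon^{-1}$ and $J=\{\mu+1\}$, the proof of Lemma 3.1 has $r_i=|x_i|$.

The walk from $1$ takes $m\ge\mu$ steps, and $d^m\epsilon^\mu\le1$. So $m=\mu$, the walk is $1,2,\dots,\mu+1$, and every step multiplies $r$ by exactly $d$. With $r_0=0$, we obtain

$$
\epsilon|a_i|r_{i+1}=|a_i|r_i\le|c_i|r_{i-1}+|b_i|r_{i+1}\le(|c_i|+|b_i|)\,r_{i+1}\le\epsilon|a_i|r_{i+1}.
$$

Equality holds throughout. Since $r_{i-1}<r_{i+1}$, this forces $c_i=0$ and $|b_i|=\epsilon|a_i|$. ∎

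## 4. Conclusion

For a banded matrix which is strictly diagonally dominant by rows, the equation $DS=A$ gives the local inequality (3.1) directly. A nonzero partial row sum can be made to grow by a factor of at least $d$ per step until it reaches $1$. Leaving a partition takes at least one step, which proves the dominance theorem. Crossing a partition from the tip of a spike takes at least $\lfloor\mu_\nu/k\rfloor$ steps, which proves the truncation bound. This one argument replaces Lemmas 3.1, 3.4, and 3.5 and Corollaries 3.2 and 3.6 of [8] in the proof of the main result, and it treats both spikes alike.
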